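# Asymptotically Optimal Inertial Parameters for Least Squares Image Restoration Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which inertial parameters asymptotically minimize the reconstruction error of forward-backward algorithms in least squares deblurring. Consider Gaussian blur on $L^2(\mathbb R^d)$, exact data, and any nonzero compactly supported image. Along a set of iteration counts of logarithmic density one, $\theta_n=n/(n+1)$ needs at most $1+o(1)$ times as many iterations as any sequence in $[0,1]$, even one chosen with knowledge of the true image. The parameter of FISTA is optimal in this sense for the objective value, but needs $e^{1/4}$ times as many iterations for the reconstruction error. A heavy ball iteration with parameter $n/(n+1)$ asymptotically matches the best point of the Krylov space, and is $e^{1/4}$ times faster than conjugate gradients for the normal equations. More generally, if the spectral density has index $\nu\ge0$ and satisfies a Szegő-type condition, then $n/(n+2\nu+1)$ is optimal. This covers every non-invertible finite kernel on $\mathbb Z^d$ with a finitely supported image. The forward-backward limits persist under noise and Lipschitz regularizers that are small relative to the number of iterations.

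**MSC:** 47J25; 65F22; 90C25; 42C05

**Keywords:** forward-backward algorithms; inertial parameter; image restoration problem; Krylov space; Christoffel function

## 1. Introduction

Image restoration asks for an unknown image $\bar x$ from a blurred observation $b=A\bar x$, possibly corrupted by noise. We scale the linear blurring operator so that $\|A\|=1$. The usual approach is to solve

$$\min_x\ f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $g=0$ gives the least squares problem and $g=\lambda\|\cdot\|_1$ gives the LASSO. Many algorithms for (1.1) combine the forward-backward operator $T_c=\operatorname{prox}_{cg}(I-c\nabla f)$ with the inertial step of Polyak [1] and Nesterov [2].

*FISTA* [3] is the iteration

$$x_{n+1}=T_1\big(x_n+\theta_n(x_n-x_{n-1})\big), \tag{1.2}$$

with a particular sequence satisfying $n(1-\theta_n)\to3$. *NAGA* [4] applies $T_c$ twice after each inertial step. The *algorithm of Janngam and Suantai* [5] applies it three times:

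$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=(1-\gamma_n)w_n+\gamma_nT_{c_n}w_n,\\
y_n=(1-\beta_n)z_n+\beta_nT_{c_n}z_n,\\
x_{n+1}=(1-\alpha_n)T_{c_n}z_n+\alpha_nT_{c_n}y_n.
\end{cases}\tag{1.3}$$

They prove weak convergence when $\sum\theta_n<\infty$. Their experiments measure the peak signal-to-noise ratio (PSNR), a decreasing function of $\|x_n-\bar x\|$. Of six inertial parameters tested on a truncated Gaussian blur, the best is $\theta_n=n/(n+1)$ [5, Table 4].

Their theorem does not explain this observation, and worst-case theory points the other way. For $\theta_n\approx1-a/n$ with $0<a<3$, the objective bound weakens from $O(n^{-2})$ to $O(n^{-2a/3})$ [6, 7], and trajectories of the associated differential equation can diverge [8].

More is known for least squares. Iterations based on Jacobi polynomials go back to Stiefel [9] and Brakhage [10]. Kindermann [11] expressed the residuals of (1.2) through Gegenbauer polynomials and showed that every sufficiently large $a$ gives the optimal order under a Hölder source condition. Su, Boyd and Candès [12] solved the limiting differential equation with Bessel functions. For spectral measures that follow a power law, optimal polynomial iterations and sharp rates appear in [13–16], and Bach [17] obtained asymptotic equivalents for accelerated iterations. The error of the best Krylov method is a Christoffel function. Its asymptotics are known for power weights [18], and the scaling limits of the associated kernels are known for regularly varying measures of positive index [19].

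Gaussian deblurring lies outside these power-law results. Its errors decay more slowly than every power of $n$, and typically like a power of $1/\log n$. Even the exact leading term of such an error is unchanged when $n$ is replaced by $1000n$. To compare accelerated algorithms one needs the next term.

In this paper we find that term and minimize it. We prove the following for least squares problems with exact data whose spectral measure has an index $\nu\ge0$ (Definition 2.2).

1. For (1.2), (1.3) and similar multi-step schemes with steps $c\le1$ and regular inner parameters, $n/(n+2\nu+1)$ is asymptotically optimal among *all* inertial sequences in $[0,1]$ (Theorem 3.1).
2. A heavy ball iteration with the same parameter is asymptotically optimal among all methods that stay in the span of their gradients. It is strictly faster than conjugate gradients (Theorem 3.2).
3. For Gaussian blur, *every* nonzero compactly supported image has index $0$ along a set of logarithmic density one (Theorem 5.1). Thus $n/(n+1)$ is optimal whatever the image, the dimension and the width of the blur.

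For $\nu>0$ and power weights, the optimal value in item 2 is essentially known from [15, 16, 18], and the iteration is of the classical type in [9, 10]. To our knowledge, the optimality over all inertial sequences, the case $\nu=0$, and the theorem for arbitrary images are new. Section 4 treats objective values, noise and regularizers. Section 5 also treats finite kernels. For the truncated kernel of [5] on $\mathbb Z^2$, the optimal parameter is generically $n/(n+2)$.

## 2. Preliminaries

Let $A$ be a bounded linear operator between real Hilbert spaces with $\|A\|=1$. Let $b=A\bar x$, and fix a starting point $x_0$. Let $\mu$ be the spectral measure of $|A|=(A^*A)^{1/2}$ at $x_0-\bar x$, so that

$$\|P(|A|)(x_0-\bar x)\|^2=\int_0^1P^2\,d\mu .$$

Put $M(r)=\mu([0,r])$. Let $\mathcal P_n$ be the set of even real polynomials of degree at most $2n$ with $P(0)=1$. A method that evaluates $n$ gradients and moves only in their span ends in the Krylov space

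$$\mathcal K_n=x_0+\operatorname{span}\{(A^*A)^j\nabla f(x_0):0\le j<n\}=\{\bar x+P(|A|)(x_0-\bar x):P\in\mathcal P_n\}.$$

In estimates, $c$ and $C$ denote positive constants that may change from line to line. We write $\log^-t=\max\{0,-\log t\}$.

**Definition 2.1.** Suppose that $\mu$ has an almost everywhere positive density on $[0,1]$. The *equivalent cutoff* of $x$ is the number $\rho(x)\in[0,1]$ such that

$$M(\rho(x))=\min\{\|x-\bar x\|^2,M(1)\}.$$

For a polynomial $P$ we define $\rho(P)$ in the same way, with $\int P^2d\mu$ in place of $\|x-\bar x\|^2$.

Thus $x$ is as accurate as the reconstruction that inverts exactly the spectral values above $\rho(x)$. A smaller cutoff means a higher PSNR.

**Definition 2.2.** Let $\nu\ge0$ and let $\mathcal N\subset\mathbb N$ be infinite. A finite measure $\mu$ on $[0,1]$ has *index $\nu$ along $\mathcal N$* if $d\mu=s^{2\nu-1}w(s)\,ds$ with $w>0$ almost everywhere, and there are numbers $\omega_n>0$ such that the functions

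$$W_n(t)=w(t/n)/\omega_n\quad(0<t\le n),\qquad W_n(t)=0\quad(t>n)$$

satisfy, as $n\to\infty$ in $\mathcal N$,

$$\int_0^\infty|W_n(t)-1|\min\{t,1/t\}^{\delta}\,\frac{dt}t\to0\quad\text{for every }\delta>0, \tag{2.1}$$

$$\int_0^n\frac{\log^-W_n(t)}{(1+t^2)\sqrt{1-t^2/n^2}}\,dt\to0. \tag{2.2}$$

Condition (2.1) says that $w$ varies slowly near $1/n$, and (2.2) is a Szegő-type condition. Both pass to infinite subsets of $\mathcal N$.

**Lemma 2.3.** *The following hold.*

*(i) If $\mu$ has index $\nu$ along $\mathcal N$, then it has index $\nu$ along $\{\lfloor tn\rfloor:n\in\mathcal N\}$ for each $t>0$, and $s^2d\mu$ has index $\nu+1$ along $\mathcal N$.*

*(ii) In Definition 2.2, $\omega_n\ge c_\delta n^{-\delta}$ for each $\delta>0$ and all large $n\in\mathcal N$.*

*(iii) Let $d\mu=s^{2\nu-1}w\,ds$ be finite. Suppose that $w$ is slowly varying at $0$, that is, $w(ts)/w(s)\to1$ as $s\downarrow0$ for each $t>0$. Suppose also that $\int_{s_0}^1(1-s^2)^{-1/2}\log^-w\,ds<\infty$ for each $s_0>0$. Then $\mu$ has index $\nu$ along $\mathbb N$.*

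*Proof.* (i) In the variable $s=t/n$, the weights in (2.1) and (2.2) change by bounded factors when $n$ does. So the same normalizing constants serve for the dilated set. The measure $s^2d\mu$ has the same $w$.

(ii) Restricting (2.1) to $[n/2,n]$ shows that $n^{-\delta}\omega_n^{-1}\int_{1/2}^1w\,ds/s$ is bounded.

(iii) Take $\omega_n=w(1/n)$ for large $n$, so that $W_n\to1$ pointwise. Potter's theorem [20, Theorem 1.5.6] gives $s_0\le1/2$ such that

$$\tfrac12\min\{t,1/t\}^{\delta/2}\le W_n(t)\le2\max\{t,1/t\}^{\delta/2}\qquad(t\le s_0n,\ n\ge1/s_0).$$

Dominated convergence handles this range in both integrals. The range $t>s_0n$ contributes $O(n^{-\delta}(1+1/\omega_n))$ to (2.1) and $O((1+|\log\omega_n|)/n)$ to (2.2). Both tend to zero because $\omega_n=n^{o(1)}$. ∎

**Remark 2.4.** Our results have the form $n\rho(x_n)\to C$, and by Lemma 2.3(i) they also hold along the dilates of $\mathcal N$. Suppose two methods have finite positive limits $C_1$ and $C_2$. If $t<C_2/C_1$, then for all large $n\in\mathcal N$, $n$ steps of the first give a smaller error than $\lfloor tn\rfloor$ steps of the second. If $t>C_2/C_1$, they give a larger error. So $C_2/C_1$ is the asymptotic ratio of iteration counts.

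Let $F$ be an even entire function, real on $\mathbb R$, with $F(0)=1$. Define $\ell_\nu(F)$ as the unique $\ell>0$ with

$$\int_0^\infty\big(F(t)^2-\mathbf 1_{t\le\ell}\big)t^{2\nu-1}dt=0. \tag{2.3}$$

Put $\ell_\nu(F)=\infty$ if $\int_1^\infty F^2t^{2\nu-1}dt=\infty$. Note that $\ell_\nu(F(r\,\cdot))=\ell_\nu(F)/r$ for $r>0$.

**Lemma 2.5.** *Let $\mu$ have index $\nu$ along $\mathcal N$. Let $P_n$ be even real polynomials with $P_n(0)=1$, and suppose that $F_n(z)=P_n(z/n)$ converges to $F$ locally uniformly in $\mathbb C$ along $\mathcal N$. Then $\liminf n\rho(P_n)\ge\ell_\nu(F)$. If moreover*

$$\lim_{R\to\infty}\limsup_{n\in\mathcal N}\int_R^\infty F_n^2W_nt^{2\nu-1}dt=0, \tag{2.4}$$

*then $n\rho(P_n)\to\ell_\nu(F)$.*

*Proof.* For $0<\ell<n$ we have

$$\frac{n^{2\nu}}{\omega_n}\Big(\int P_n^2d\mu-M(\ell/n)\Big)=\int_0^\infty(F_n^2-\mathbf 1_{t\le\ell})W_nt^{2\nu-1}dt. \tag{2.5}$$

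Fix $R>\ell$. By Cauchy's estimates, $|F_n^2-\mathbf 1_{t\le\ell}|\le Ct^2$ on $(0,R]$. Hence (2.1) shows that the integral over $(0,R]$ tends to $\int_0^R(F^2-\mathbf 1_{t\le\ell})t^{2\nu-1}dt$. The integral over $(R,\infty)$ is nonnegative. Taking $R$ large, we see that (2.5) is eventually positive if $\ell<\ell_\nu(F)$. Under (2.4), it is eventually negative if $\ell>\ell_\nu(F)$. ∎

For $\beta>-1$, let

$$\Lambda_\beta(z)=\Gamma(\beta+1)\Big(\frac2z\Big)^{\beta}J_\beta(z)=\sum_{j\ge0}\frac{(-1)^jz^{2j}}{\prod_{i=1}^j2i(2i+2\beta)}. \tag{2.6}$$

This function has exponential type $1$, and it oscillates with amplitude of order $t^{-\beta-1/2}$ as $t\to\infty$. Put

$$\kappa_\nu(a)=\ell_\nu(\Lambda_{(a-1)/2})\quad(0\le a<\infty),\qquad\kappa_\nu(\infty)=\infty,\qquad\kappa_\nu=\kappa_\nu(2\nu+1).$$

Then $\kappa_\nu(a)$ is finite exactly when $2\nu<a<\infty$. The Weber–Schafheitlin integral [21, §13.41] states that

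$$\int_0^\infty J_\beta(t)^2t^{-p}dt=\frac{\Gamma(p)\,\Gamma(\beta+\frac{1-p}2)}{2^p\,\Gamma(\frac{1+p}2)^2\,\Gamma(\beta+\frac{1+p}2)}\qquad(0<p<2\beta+1).$$

For $0<2\nu<a$ it gives

$$\kappa_\nu(a)^{2\nu}=\frac{4^\nu\,\Gamma(\nu+1)\,\Gamma(\frac{a+1}2)^2\,\Gamma(a-2\nu)}{\Gamma(\frac{a+1}2-\nu)^2\,\Gamma(a-\nu)},\qquad\kappa_\nu=2\,\Gamma(\nu+1)^{1/\nu}.$$

The integral in (2.3) with $\ell=1$ is continuous as $\nu\downarrow0$. Passing to the limit gives

$$\log\kappa_0(a)=\log2-\tfrac12\gamma_E+\psi\big(\tfrac{a+1}2\big)-\tfrac12\psi(a),$$

where $\psi=\Gamma'/\Gamma$ and $\gamma_E$ is Euler's constant. In particular,

$$\kappa_0=2e^{-\gamma_E},\qquad\kappa_0(3)=e^{1/4}\kappa_0. \tag{2.7}$$

For $\nu>0$, the next lemma is the reproducing property of a homogeneous de Branges space [22]. We give a proof that includes $\nu=0$.

**Lemma 2.6.** *Let $\nu\ge0$. Let $F$ be even, entire of exponential type at most $1$, real on $\mathbb R$, and such that $F(0)=1$. Then $\ell_\nu(F)\ge\kappa_\nu$, with equality only for $F=\Lambda_\nu$.*

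*Proof.* We may assume $\ell_\nu(F)<\infty$. Put $G=F-\Lambda_\nu$ and $K(z)=G(z)/z^2$. Then $\int_0^\infty G^2t^{2\nu-1}dt<\infty$, and $K$ is an even entire function of type at most $1$ in $L^2(\mathbb R)$. The Paley–Wiener theorem gives $|K(z)|\le Ce^{|\operatorname{Im}z|}$. The Cauchy–Schwarz inequality gives $\int_0^\infty|K|t^{\nu+1/2}dt<\infty$.

Fix an integer $j$ with $2j>\nu+2$. For $\varepsilon>0$ put

$$K_\varepsilon(z)=K(z)\Big(\frac{\sin\varepsilon z}{\varepsilon z}\Big)^{2j},\qquad r=1+2j\varepsilon.$$

The function $K_\varepsilon(z)z^{\nu+1}H^{(1)}_\nu(rz)$ is analytic in the upper half-plane and continuous on its closure. It is $O(|z|^{-3/2})$ at infinity, because $H_\nu^{(1)}(z)=O(|z|^{-1/2}e^{-\operatorname{Im}z})$ there. Hence its integral over $\mathbb R$ vanishes. The identities $H^{(1)}_\nu(e^{i\pi}t)=-e^{-i\pi\nu}H^{(2)}_\nu(t)$ and $H_\nu^{(1)}+H_\nu^{(2)}=2J_\nu$ turn this into

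$$\int_0^\infty K_\varepsilon(t)\,t^{\nu+1}J_\nu(rt)\,dt=0.$$

Since $|J_\nu(rt)|\le Ct^{-1/2}$, we may let $\varepsilon\downarrow0$. We obtain $\int_0^\infty G\Lambda_\nu t^{2\nu-1}dt=0$. Therefore

$$\int_{\kappa_\nu}^{\ell_\nu(F)}t^{2\nu-1}dt=\int_0^\infty(F^2-\Lambda_\nu^2)t^{2\nu-1}dt=\int_0^\infty G^2t^{2\nu-1}dt,$$

which proves both claims. ∎

## 3. Main Results

In this section we first optimize over inertial sequences, and then over the whole Krylov space. Fix an integer $m\ge1$. An *inner step* is a map computed by at most $m$ applications of operators $T_c$ with $0<c\le1$, together with prescribed convex combinations of points already computed.

**Algorithm 1**

1: **Initialization.** Take $x_1=x_0$, inner steps $S_k$, and $\theta_k\in[0,1]$.

2: **Iterative Step.** For $k\ge1$, compute $x_{k+1}=S_k\big(x_k+\theta_k(x_k-x_{k-1})\big)$.

When $g=0$, we have $S_kx-\bar x=Q_k(A^*A)(x-\bar x)$, where $Q_k(y)$ is a convex combination of products of at most $m$ factors $1-cy$. We call $\tau_k=-Q_k'(0)\le m$ the *total step*, and we assume:

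**(S)** $\tau_k>0$, $\tau_k\to\tau>0$, and the coefficients of $Q_{k+1}-Q_k$ are $O(k^{-2})$.

For (1.2), $m=\tau=1$. For (1.3), $m=3$ and

$$Q_k(y)=(1-c_ky)(1-\gamma_kc_ky)(1-\alpha_k\beta_kc_ky),\qquad\tau_k=c_k(1+\gamma_k+\alpha_k\beta_k).$$

Thus (S) holds for constant $\alpha_k,\beta_k,\gamma_k$, with either a constant step or the step $c_k=k/(k+1)$ used in [5].

**Theorem 3.1.** *Let $g=0$, let $\mu$ have index $\nu\ge0$ along $\mathcal N$, and let the inner steps of Algorithm 1 satisfy (S). Then the following hold as $n\to\infty$ in $\mathcal N$.*

*(i) $\displaystyle n\min_{\theta_1,\dots,\theta_{n-1}\in[0,1]}\rho(x_n)\to\kappa_\nu/\sqrt\tau$.*

*(ii) If $k(1-\theta_k)\to a\in[0,\infty]$, then $n\rho(x_n)\to\kappa_\nu(a)/\sqrt\tau$. This is the limit in (i) if and only if $a=2\nu+1$. In particular, $\theta_k=k/(k+2\nu+1)$ attains it.*

*(iii) Suppose that $\mathcal N=\mathbb N$. Every sequence $\{\theta_k\}\subset[0,1]$ that attains the limit in (i) satisfies $\prod_{n<k\le tn}\theta_k\to t^{-(2\nu+1)}$ for each $t>1$.*

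The minimum in (i) is taken separately for each $n$. It therefore covers restarts, adaptive rules, and parameters tuned to the stopping time or to $\bar x$.

*Proof.* We have $x_k-\bar x=p_k(|A|)(x_0-\bar x)$ for even polynomials $p_k$ with $p_0=p_1=1$. With $q_k=Q_k(s^2)$ and $v_k=p_k-p_{k-1}$,

$$p_{k+1}=q_k(p_k+\theta_kv_k),\qquad v_{k+1}=\theta_kv_k+(q_k-1)(p_k+\theta_kv_k). \tag{3.1}$$

For $s\in[0,1]$, the form of $Q_k$ and (S) give

$$0\le q_k\le1,\qquad\tau_ks^2/m\le1-q_k\le\tau_ks^2,\qquad|q_{k+1}-q_k|\le Cs^2/k^2. \tag{3.2}$$

Put $F_n(z)=p_n(z/n)$.

*Step 1. A lower bound for all inertial sequences.* Fix $R>0$. Let $s=z/n$ with $|z|\le R$, and put $h=\sqrt\tau R/n$. Then $|q_k-1|\le\eta_k$, where $\eta_k=(\tau_k/\tau)h^2+O(n^{-4})$. By (3.1), the quantity $Y_k=|p_k|+|v_k|/h$ satisfies

$$\begin{aligned}
Y_{k+1}&\le(1+\eta_k+\eta_k/h)|p_k|+(1+h)(1+\eta_k)|v_k|/h\\
&\le\big(1+h\max\{1,\tau_k/\tau\}+O(n^{-2})\big)Y_k.
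\end{aligned}$$

Since $Y_1=1$ and $\tau_k\to\tau$, it follows that

$$\limsup_{n\to\infty}\ \sup_{\theta}\ \max_{|z|\le R}|F_n(z)|\le e^{\sqrt\tau R}. \tag{3.3}$$

Thus $\{F_n\}$ is a normal family even if the inertial sequence depends on $n$, and every limit has type at most $\sqrt\tau$. Applying Lemmas 2.5 and 2.6 along subsequences gives

$$\liminf_{n\in\mathcal N}\ n\min_\theta\rho(x_n)\ge\kappa_\nu/\sqrt\tau. \tag{3.4}$$

*Step 2. The limit when $k(1-\theta_k)\to a$.* Write $p_k(s)=\sum_j(-1)^jB_{k,j}s^{2j}$ and $D_{k,j}=B_{k,j}-B_{k-1,j}$. We prove by induction on $j$ that $D_{k,j}=O(k^{2j-1})$ and $B_{k,j}/k^{2j}\to B_j$, where

$$B_0=1,\qquad B_j=\frac{\tau B_{j-1}}{2j(2j-1+a)}.$$

The case $j=0$ is clear. For $j\ge1$, (3.1) and the induction hypothesis give

$$D_{k+1,j}=\theta_kD_{k,j}+(\tau B_{j-1}+o(1))k^{2j-2}.$$

Put $\xi_k=D_{k,j}/k^{2j-1}$ and $\varepsilon_k=1-\theta_k(k/(k+1))^{2j-1}\in(0,1]$. Then $k\varepsilon_k\to2j-1+a$, and

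$$\xi_{k+1}=(1-\varepsilon_k)\xi_k+\varepsilon_k(2jB_j+o(1)).$$

Since $\sum\varepsilon_k=\infty$, we get $\xi_k\to2jB_j$. Summing over $k$ completes the induction.

By (2.6) and (3.3), $F_n(z)\to\Lambda_{(a-1)/2}(\sqrt\tau z)$ locally uniformly, the limit being $1$ when $a=\infty$. If $\kappa_\nu(a)=\infty$, Lemma 2.5 already gives the limit in (ii). For $2\nu<a<\infty$ we must verify (2.4).

*Step 3. An energy bound for all inertial sequences.* Let $s\in[0,1]$, $\delta=1-q_k$ and $u=\theta_kv_k$. Expanding (3.1) gives

$$\delta p_k^2+u^2-\delta p_{k+1}^2-v_{k+1}^2=\delta u^2+q_k\delta^2(p_k+u)^2\ge0. \tag{3.5}$$

By (3.2), the energy $E_k=(1-q_k)p_k^2+v_k^2$ satisfies $E_{k+1}\le(1+Ck^{-2})E_k$ and $E_1\le ms^2$. Hence

$$|p_k(s)|\le C,\qquad|v_k(s)|\le Cs, \tag{3.6}$$

with $C$ independent of $k$, $s$ and $\{\theta_k\}$.

*Step 4. Decay.* Let $2\nu<a'<a<\infty$. We claim that

$$p_n(s)^2\le C(1+ns)^{-a'}\qquad(0\le s\le1). \tag{3.7}$$

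For small $s$ we use a Prüfer-type transformation. Let $0<s\le s_0$, where $s_0^2\le1/(2m)$. Write $q_k=\cos^2\varphi_k$ with $0<\varphi_k\le\pi/4$. By (3.2), $cs\le\varphi_k\le Cs$ and $\varphi_{k+1}-\varphi_k=O(s/k^2)$. For $k\ge2$ put

$$\zeta_k=p_k+iv_k\cot\varphi_{k-1},\qquad\tilde\theta_k=\theta_k\frac{\tan\varphi_{k-1}}{\tan\varphi_k}=1-\frac{a+o(1)}k,$$

where the $o(1)$ is uniform in $s$. Then (3.1) becomes

$$\zeta_{k+1}=\cos\varphi_k\,e^{-i\varphi_k}\big(\operatorname{Re}\zeta_k+i\tilde\theta_k\operatorname{Im}\zeta_k\big).$$

Let $K=\lceil1/s\rceil$. Choose $s_0$ so small that $\tilde\theta_k\ge1/2$ and $1-\tilde\theta_k^2\ge2a'/k$ for all $k\ge1/s_0$. By (3.6), $|\zeta_K|\le C$, and (3.7) holds for $n\le K$. If $\zeta_K=0$, there is nothing more to prove. Otherwise we can choose arguments $\chi_k$ of $\zeta_k$, $k\ge K$, with $\chi_{k+1}=\chi_k-\varphi_k+O(1/k)$. Then

$$|\zeta_{k+1}|^2\le\big(1-(1-\tilde\theta_k^2)\sin^2\chi_k\big)|\zeta_k|^2\le\exp\Big(-a'\,\frac{1-\cos2\chi_k}k\Big)|\zeta_k|^2. \tag{3.8}$$

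The numbers $\sigma_k=\sin(2\chi_k+\varphi_k)$ satisfy $\sigma_k-\sigma_{k+1}=2\sin\varphi_k\cos2\chi_k+O(1/k)$. The sequence $1/(k\sin\varphi_k)$ has increments $O(1/(k^2s))$. Summation by parts therefore gives

$$\sum_{k=K}^{n-1}\frac{\cos2\chi_k}k=\sum_{k=K}^{n-1}\frac{\sigma_k-\sigma_{k+1}}{2k\sin\varphi_k}+O\Big(\frac1{Ks}\Big)=O(1).$$

Multiplying the inequalities (3.8) yields $p_n^2\le C(n/K)^{-a'}$, as required.

For $s\in[s_0,1]$, the matrices that send $(p_k,p_{k-1})$ to $(p_{k+1},p_k)$ converge uniformly to $\begin{pmatrix}2q&-q\\1&0\end{pmatrix}$, where $q=\lim q_k\in[0,1-\tau s_0^2/m]$. This matrix has spectral radius $\sqrt q$. By Schur triangularization, its $J$-th power has norm at most $1/4$ for some $J$ independent of $s$. So for large $k$, any product of $J$ consecutive matrices has norm at most $1/2$. Thus $p_n$ decays exponentially and uniformly on $[s_0,1]$, and (3.7) is proved.

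Since $a'>2\nu$, (3.7) and (2.1) imply (2.4). Lemma 2.5 now gives the limit in (ii), and Lemma 2.6 gives the equality case. Together with (3.4), the case $a=2\nu+1$ proves (i).

*Step 5. Proof of (iii).* By Step 1 and Lemma 2.5, every subsequential limit $F$ of $F_n$ has type at most $\sqrt\tau$ and $\ell_\nu(F)\le\kappa_\nu/\sqrt\tau$. Lemma 2.6 forces $F(z)=\Lambda_\nu(\sqrt\tau z)$. Hence $B_{n,1}/n^2\to\tau/(4\nu+4)$.

We have $D_{1,1}=0$ and $D_{k+1,1}=\theta_kD_{k,1}+\tau_k$. Define $d_1=0$ and $d_{k+1}=\theta_kd_k+1$. Then $|D_{k,1}-\tau d_k|\le\sum_{j<k}|\tau_j-\tau|=o(k)$, so

$$\sum_{k\le n}d_k\sim\frac{n^2}{4\nu+4}.$$

Since $d_{k+1}\le d_k+1$, the average of $d_k$ over $(n,(1+\varepsilon)n]$ is at most $d_n+\varepsilon n$. Similarly, its average over $((1-\varepsilon)n,n]$ is at least $d_n-\varepsilon n$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $d_n/n\to1/(2\nu+2)$. Finally,

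$$\prod_{n<k\le tn}\theta_k=\prod_{n<k\le tn}\frac{d_{k+1}}{d_k}\Big(1-\frac1{d_{k+1}}\Big)\to t\cdot t^{-(2\nu+2)}.\qquad∎$$

The same parameter gives a method that is optimal over the whole Krylov space.

**Algorithm 2**

1: **Initialization.** Take $u_{-1}=u_0=x_0$, $\theta_k=k/(k+2\nu+1)$ and $j=\lceil(2\nu+1)/4\rceil$.

2: **Iterative Step.** For $0\le k<n-j$, compute
$$u_{k+1}=u_k+\theta_k(u_k-u_{k-1})-2(1+\theta_k)\nabla f(u_k).$$

3: **Output.** Return $x_n^\circ=(I-\nabla f)^j\,u_{n-j}\in\mathcal K_n$.

Let $x_n^{\rm CG}$ be the $n$-th iterate of conjugate gradients for the normal equations, that is, the minimizer of $f$ on $\mathcal K_n$.

**Theorem 3.2.** *Let $\mu$ have index $\nu\ge0$ along $\mathcal N$. Then, as $n\to\infty$ in $\mathcal N$:*

*(i) $n\rho(x_n^\circ)\to\kappa_\nu/2$;*

*(ii) $n\min_{x\in\mathcal K_n}\rho(x)\to\kappa_\nu/2$;*

*(iii) $n\rho(x_n^{\rm CG})\to\kappa_\nu(2\nu+3)/2>\kappa_\nu/2$.*

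*Proof.* (i) Let $G_k=C_k^{(\nu+1/2)}/C_k^{(\nu+1/2)}(1)$ be the normalized Gegenbauer polynomials. Their recurrence is

$$G_{k+1}(x)=(1+\theta_k)\,x\,G_k(x)-\theta_kG_{k-1}(x).$$

So $x_n^\circ$ corresponds to $P_n(s)=(1-s^2)^jG_{n-j}(1-2s^2)$. The Mehler–Heine formula [23, Theorem 8.1.1] gives $P_n(z/n)\to\Lambda_\nu(2z)$ locally uniformly. Also $|G_k(\cos\varphi)|\le C(k\sin\varphi)^{-\nu-1/2}$ for $0<\varphi<\pi$ [23, §7.33]. Taking $\sin\varphi=2s\sqrt{1-s^2}$ and using the choice of $j$, we get $P_n(s)^2\le C(ns)^{-2\nu-1}$ on $(0,1]$. With (2.1) this gives (2.4), and Lemma 2.5 applies.

(ii) Now let $P_n$ minimize $\int P^2d\mu$ over $\mathcal P_n$, and put $F_n(z)=P_n(z/n)$. The minimizer is unique because $\mu$ has infinite support. Write $P_n(s)=\prod_i(1-c_is^2)$. Replacing $c_i$ by $\max\{\operatorname{Re}c_i,0\}$ does not increase $|P_n|$ on $\mathbb R$. By uniqueness all $c_i\ge0$, and so

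$$\max_{|z|\le y}|F_n(z)|=F_n(iy)\ge1.$$

We bound this quantity by Szegő's method. Put

$$r(t)=\frac{t^{2\nu}}{1+t},\qquad X_n=\int_0^nF_n^2W_n\,r\,dt.$$

Let $1\le y\le n$. The Green function of $\mathbb C\setminus[-n,n]$ with pole at infinity equals $\operatorname{arsinh}(y/n)\le y/n$ at $iy$. Harmonic measure at $iy$, folded onto $(0,n)$, has the probability density

$$h(t)=\frac2\pi\,\frac{y\sqrt{1+y^2/n^2}}{(t^2+y^2)\sqrt{1-t^2/n^2}}.$$

Since $F_n$ is even and has degree at most $2n$, the maximum principle gives

$$2\log F_n(iy)\le4y+\int_0^nh\log F_n^2\,dt.$$

Write $\log F_n^2=\log\big(F_n^2\min\{W_n,1\}\,r/h\big)+\log(h/r)+\log^-W_n$. Jensen's inequality for the first term yields

$$2\log F_n(iy)\le4y+\log X_n+\int_0^nh\log(h/r)\,dt+\int_0^nh\log^-W_n\,dt.$$

For fixed $y$, the last integral tends to zero by (2.2). On $(0,n/2]$ we have $h\le2y/(t^2+y^2)\le2$, so this range contributes at most $C\log(2+y)$ to the other integral. On $(n/2,n)$ we have $h\le4yn^{-2}(1-t^2/n^2)^{-1/2}$, so that range contributes at most $Cy\,n^{-1}\log n$. Hence there is $C$, independent of $y$, such that for each $y\ge1$,

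$$F_n(iy)^2\le(2+y)^Ce^{4y}X_n\qquad\text{for all large }n\in\mathcal N. \tag{3.9}$$

Next we bound $X_n$. This needs an argument when $\nu=0$, because $\omega_n^{-1}\int P_n^2d\mu$ is then unbounded. Fix $\ell>\max\{1,\kappa_\nu/2\}$. By (i) and minimality, (2.5) is nonpositive for large $n$. In other words,

$$\int_\ell^\infty F_n^2W_nt^{2\nu-1}dt\le\int_0^\ell(1-F_n^2)W_nt^{2\nu-1}dt.$$

Since $r(t)\le t^{2\nu-1}$, it follows that

$$X_n\le\int_0^\ell\frac{t+1-F_n^2}{1+t}\,W_nt^{2\nu-1}dt.$$

By the Schwarz lemma, $1-F_n^2\le2|1-F_n|\le4tF_n(i\ell)$ on $[0,\ell]$. With (2.1), this gives $X_n\le CF_n(i\ell)$. Taking $y=\ell$ in (3.9), we obtain $F_n(i\ell)^2\le CF_n(i\ell)$. Therefore $F_n(i\ell)$ and $X_n$ are bounded.

Now (3.9) shows that $\{F_n\}$ is a normal family whose limits have type at most $2$. Lemmas 2.5 and 2.6 give $\liminf n\rho(P_n)\ge\kappa_\nu/2$. With (i), this proves (ii). The equality case of Lemma 2.6 also shows that $F_n(z)\to\Lambda_\nu(2z)$.

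(iii) The polynomial of $x_n^{\rm CG}$ minimizes $\int P^2s^2d\mu$. Apply the proof of (ii) to $s^2d\mu$, which has index $\nu+1$. The rescaled polynomials $F_n$ converge to $\Lambda_{\nu+1}(2z)$, and $\int F_n^2W_nt^{2\nu+2}(1+t)^{-1}dt$ is bounded. The integral in (2.4) is therefore $O(R^{-2})$. Lemma 2.5 gives the limit, and Lemma 2.6 gives the strict inequality. ∎

## 4. Application to Convex Minimization Problems

We first replace the reconstruction error by the objective value. Define $\rho_f(x)$ as in Definition 2.1, using $s^2d\mu$ and $2f(x)=\|A(x-\bar x)\|^2$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, its conclusions hold for $\rho_f$ with $\nu+1$ in place of $\nu$. In particular, $k(1-\theta_k)\to2\nu+3$ is asymptotically optimal for the objective value.*

*Proof.* We have $2f(x_n)=\int p_n^2s^2d\mu$, and the proof of Theorem 3.1 uses only the index of the measure. Apply Lemma 2.3(i). ∎

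For $\nu=0$, the parameter of FISTA is thus optimal for the objective value, while $k/(k+1)$ is optimal for the PSNR. Neither is optimal for the other criterion.

We now allow noise and a regularizer in (1.1). An example of a Lipschitz regularizer on $L^2(\mathbb R^d)$ is a multiple of the $L^1$ norm over a bounded region.

**Theorem 4.2.** *Let $\mu$ have index $\nu$ along $\mathcal N$, and assume (S). For each $n\in\mathcal N$, let $\tilde x_n$ be the $n$-th iterate of Algorithm 1 started at $x_0$, with data $b+\eta_n$ and a convex $\lambda_n$-Lipschitz regularizer $g_n$. Suppose that*

$$n\|\eta_n\|+n^2\lambda_n=O(n^{-\nu-\varepsilon})\quad\text{for some }\varepsilon>0.$$

*Then Theorem 3.1(i) and (ii) hold with $\tilde x_n$ in place of $x_n$.*

*Proof.* Fix $n$ and any inertial sequence in $[0,1]$. Let $x_k'$ be the iterates with data $b+\eta_n$ and no regularizer. By induction, $x_n'-x_n=R_n(A^*A)A^*\eta_n$, where $R_n(s^2)=(1-p_n(s))/s^2$. By (3.6), $|1-p_n(s)|\le Cns$. Hence $\|x_n'-x_n\|\le Cn\|\eta_n\|$.

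Next, $\|\operatorname{prox}_{cg_n}y-y\|\le\lambda_n$, and gradient steps are nonexpansive. So the differences $e_k$ between the regularized iterates and $x_k'$ satisfy

$$e_{k+1}=Q_k(A^*A)\big(e_k+\theta_k(e_k-e_{k-1})\big)+r_k,\qquad\|r_k\|\le m\lambda_n,$$

with $e_0=e_1=0$. Put $N_k^2=\langle(I-Q_k(A^*A))e_k,e_k\rangle+\|e_k-e_{k-1}\|^2$. The operator form of (3.5), together with (3.2), gives

$$N_{k+1}\le(1+Ck^{-2})N_k+\sqrt2\,m\lambda_n.$$

Thus $\|e_k-e_{k-1}\|\le Ck\lambda_n$ and $\|e_n\|\le Cn^2\lambda_n$. We conclude that $\|\tilde x_n-x_n\|=O(n^{-\nu-\varepsilon})$, uniformly in the inertial sequence.

Let $0<\ell<\ell'$. By (2.1), $M(\ell'/n)-M(\ell/n)\ge cn^{-2\nu}\omega_n$. If $\nu>0$, then (2.1) also gives $M(\ell'/n)\le Cn^{-2\nu}\omega_n$. If $\nu=0$, we use $M(\ell'/n)\le M(1)$. In both cases Lemma 2.3(ii) yields

$$\sqrt{M(\ell'/n)}-\sqrt{M(\ell/n)}\ge cn^{-\nu-\varepsilon/2}.$$

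So for large $n\in\mathcal N$, if one of $x_n$ and $\tilde x_n$ has cutoff at most $\ell/n$, the other has cutoff at most $\ell'/n$. The limits are therefore the same. ∎

## 5. Results for the Image Restoration Problem

In this section we verify Definition 2.2 for Gaussian blur and for finite kernels. No smoothness of the image is assumed.

**Theorem 5.1.** *Let $A$ be convolution on $L^2(\mathbb R^d)$, $d\ge1$, with the Gaussian density of standard deviation $\sigma>0$. Let $\bar x\ne0$ have compact support, let $b=A\bar x$, and let $x_0=0$ or $x_0=b$. Then $\mu$ has index $0$ along a set $\mathcal N$ with*

$$\sum_{n\le N,\ n\notin\mathcal N}\frac1n=O\big((\log N)^{3/4}\log\log N\big). \tag{5.1}$$

*In particular, $\mathcal N$ has logarithmic density one, and the following hold as $n\to\infty$ in $\mathcal N$.*

*(i) For Algorithm 1 with $g=0$ and (S), the least cutoff over all inertial sequences in $[0,1]$ is asymptotic to $2e^{-\gamma_E}/(\sqrt\tau\,n)$. The choice $\theta_k=k/(k+1)$ attains this asymptotic value, and the parameter of FISTA gives $e^{1/4}$ times this value.*

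*(ii) With $\nu=0$ in Algorithm 2,*

$$\rho(x_n^\circ)\sim\min_{x\in\mathcal K_n}\rho(x)\sim\frac{e^{-\gamma_E}}n,\qquad\rho(x_n^{\rm CG})\sim\frac{e^{1/4-\gamma_E}}n.$$

*Proof.* By Theorems 3.1 and 3.2 and by (2.7), it suffices to construct $\mathcal N$.

*Step 1. The density.* The Fourier transform $X$ of $\bar x$ is entire of exponential type and bounded on $\mathbb R^d$. Hence

$$\Phi(r)=\int_{S^{d-1}}X(r\xi)X(-r\xi)\,d\xi$$

is a nonzero even entire function of exponential type, bounded and nonnegative on $\mathbb R$. Define the entire function $\Psi$ by $\Psi(\sigma^2r^2/2)=\Phi(r)$. The operator $A$ multiplies Fourier transforms by $s=e^{-u}$, where $u=\sigma^2|\xi|^2/2$. Therefore $d\mu=w(s)\,ds/s$, with

$$w(e^{-u})=c_0\,V(u)\,u^{d/2-1}\Psi(u)\qquad(u>0).$$

Here $c_0>0$, $V=1$ if $x_0=0$, and $V(u)=(1-e^{-u})^2$ if $x_0=b$.

We have $|\Psi(u)|\le Ce^{C\sqrt{|u|}}$. By Jensen's formula, at most $C\sqrt U$ of its zeros $u_j$, counted with multiplicity, lie in $|u|\le U$ for $U\ge1$. Since $\Psi$ has order less than one, Hadamard's theorem gives

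$$\frac{\Psi(u+h)}{\Psi(u)}=\prod_j\Big(1+\frac h{u-u_j}\Big)\qquad(\Psi(u)\ne0). \tag{5.2}$$

Put

$$D(u)=\sum_j\frac1{|u-u_j|},\qquad\mathcal N=\{n\ge3:D(\log n)\le(\log n)^{-1/4}\}.$$

*Step 2. The size of $\mathcal N$.* For $U\ge2$, separating the zeros according to whether $|u_j|\le4U$ gives

$$\int_U^{3U}\min\{1,D\}\,du\le C\sqrt U\log U+CU\sum_{|u_j|>4U}\frac1{|u_j|}\le C\sqrt U\log U.$$

If $D(u')\le1$, every zero is at distance at least $1$ from $u'$. Hence $\min\{1,D(u)\}\le2\min\{1,D(u')\}$ whenever $|u-u'|\le1/2$. Comparing with the integrals over $[\log n,\log(n+1)]$, we obtain

$$\sum_{\substack{U\le\log n<2U\\ n\notin\mathcal N}}\frac1n\le(2U)^{1/4}\sum_{U\le\log n<2U}\frac{\min\{1,D(\log n)\}}n\le CU^{3/4}\log U.$$

Summing over dyadic $U$ proves (5.1).

*Step 3. Condition (2.1).* Let $n\to\infty$ in $\mathcal N$. Put $u=\log n$ and $\omega_n=c_0u^{d/2-1}\Psi(u)>0$. For $h>-u$,

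$$W_n(e^{-h})=V(u+h)\Big(1+\frac hu\Big)^{d/2-1}\frac{\Psi(u+h)}{\Psi(u)}. \tag{5.3}$$

By (5.2), the last factor differs from $1$ by at most $e^{|h|D(u)}-1$, and $D(u)\to0$. So $W_n(e^{-h})\to1$ for each $h$. The integral in (2.1) equals $\int_{\mathbb R}|W_n(e^{-h})-1|e^{-\delta|h|}dh$. Once $D(u)\le\delta/2$, the integrand is at most $C(1+|h|)^{d/2}e^{-\delta|h|/2}$ on $h\ge-u/2$, and dominated convergence applies there. The range $h<-u/2$ contributes $O(ue^{-\delta u/4})$.

*Step 4. Condition (2.2).* For complex $z$ with $|z|\ge1$,

$$\int_{\mathbb R}\big|\log|1+h/z|\big|\,e^{-|h|}dh\le\frac C{|z|}. \tag{5.4}$$

Indeed, the logarithm has modulus at most $2|h|/|z|$ when $|h|\le|z|/2$, and its positive part is always at most $|h|/|z|$. Its negative part is at most $\log^-\big|1-|h|/|z|\big|$, which contributes at most $4|z|e^{-|z|/2}$ on $|h|>|z|/2$.

On $t=e^{-h}\le n/e$, the weight in (2.2) is at most $Ce^{-|h|}dh$. On this range $\log^-V(u+h)$ is bounded and tends to zero pointwise. By (5.2)–(5.4), the range contributes at most $C(D(u)+1/u)+o(1)$.

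The range $n/e<t<n$ contributes at most

$$\frac Cn\int_{1/e}^1\frac{\max\{0,\log\omega_n\}+\log^-w(s)}{\sqrt{1-s^2}}\,ds.$$

This tends to zero, because $\omega_n\le Cu^{d/2}$ and $\log w$ has only finitely many logarithmic singularities on $[1/e,1]$. ∎

By Remark 2.4, Theorem 5.1 gives the costs in Table 1.

**Table 1.** Gradient evaluations needed for a given reconstruction error in the setting of Theorem 5.1, relative to the Krylov optimum.

| Method | Asymptotic relative cost |
|---|---|
| Algorithm 2, $\theta_k=k/(k+1)$ | $1$ |
| Conjugate gradients for the normal equations | $e^{1/4}\approx1.284$ |
| Iteration (1.2), $\theta_k=k/(k+1)$ | $2$ |
| FISTA | $2e^{1/4}\approx2.568$ |
| Algorithm 1 with $m$ evaluations per step, best $\theta_k$ | $2m/\sqrt\tau\ge2\sqrt m$ |
| Algorithm 1 with a fixed constant or summable $\theta_k\in[0,1]$ | $\infty$ |

Per iteration, (1.3) with $\theta_k=k/(k+1)$ is $e^{1/4}\sqrt\tau$ times as fast as FISTA. Per gradient evaluation, every scheme satisfying (S) with two or more evaluations per step is slower than FISTA, since $2\sqrt2>2e^{1/4}$. These are gains in iteration counts. At a common large $n$, the errors of the methods with finite cost agree to leading order.

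We turn to finite kernels. We use the following theorem on fiber integrals [24], [25, Chapter 7]. Let $h$ be a nonconstant real analytic function on a torus, and let $\phi$ be smooth. Then the density of the image of $\phi\,d\xi$ under $h$ has an asymptotic expansion as $y\downarrow0$ in terms $y^{r-1}(\log y)^j$. Here $r$ runs through finitely many arithmetic progressions of positive rationals, and $j$ is a nonnegative integer less than the dimension.

**Theorem 5.2.** *Let $A$ be convolution on $\ell^2(\mathbb Z^d)$ with a finitely supported kernel whose symbol $\hat A$ satisfies $\max|\hat A|=1$ and $\min|\hat A|=0$. Let $x_0-\bar x\ne0$ be finitely supported, with Fourier transform $X$. Then the following hold.*

*(i) $\mu$ has a rational index $\nu>0$ along $\mathbb N$, so Theorems 3.1, 3.2 and 4.2 apply with no exceptional set.*

*(ii) Let $d=2$, and take the $9\times9$ Gaussian kernel with $\sigma=4$ used in [5]. Then $\nu=1/2$ whenever $X$ does not vanish on the whole zero set of $\hat A$.*

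*Proof.* (i) Up to normalization, $\mu$ is the image of $|X|^2d\xi$ under $|\hat A|$. It has a density $v$, because $|\hat A|^2$ is analytic and nonconstant. We first show that for some $K>1$,

$$\mu(E)\ge c|E|^K\qquad\text{for all Borel sets }E\subset[0,1]. \tag{5.5}$$

Take a segment joining a point where $|\hat A|=0$ to a point where $|\hat A|=1$. The function $|\hat A|$ is Lipschitz. So on each orthogonal translate of the segment by at most $c|E|$, its range contains $[|E|/4,1-|E|/4]$, and hence at least half of $E$. The preimage of $E$ in such a translate has length at least $c|E|$. By Fubini's theorem, the preimage of $E$ in the torus has measure at least $c|E|^d$.

A nonzero trigonometric polynomial satisfies $|\{|X|^2<\varepsilon\}|\le C\varepsilon^{p}$ for some $p>0$, by factorization in one variable and induction on $d$. Therefore $\int_B|X|^2\ge c|B|^{1+1/p}$ for every Borel set $B$, and (5.5) follows.

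Taking $E=\{v<\varepsilon\}$ in (5.5) gives $|\{v<\varepsilon\}|\le C\varepsilon^{1/(K-1)}$. Thus $v>0$ almost everywhere and $\log^-v\in L^3(0,1)$. Hölder's inequality gives the integrability condition in Lemma 2.3(iii).

Now apply the quoted theorem to $h=|\hat A|^2$ and $\phi=|X|^2$. The expansion is not identically zero, since $M(s)\ge cs^K$. Its leading term gives $v(s)\sim cs^{2\nu-1}(\log(1/s))^j$ with $\nu>0$ rational. Hence $w=s^{1-2\nu}v$ is slowly varying, and Lemma 2.3(iii) applies.

(ii) Here $\hat A(\xi)=H(\xi_1)H(\xi_2)/H(0)^2$, where $H(t)=\sum_{|j|\le4}h_je^{ijt}$ and $h_j=e^{-j^2/32}$. Summation by parts gives

$$H(t)\sin\frac t2=h_4\sin\frac{9t}2+\sum_{j=0}^3(h_j-h_{j+1})\sin\frac{(2j+1)t}2.$$

The coefficients in the sum are positive and add up to $1-e^{-1/2}<h_4$. So $H$ alternates in sign at $\pi/9,3\pi/9,\dots,\pi$. Being even and of degree $4$, it has exactly eight zeros per period, all simple. It follows that $M(s)\le Cs\log(1/s)$ for small $s$. If $X$ is nonzero at some zero of $\hat A$, a strip of width $cs$ along the zero set near that point gives $M(s)\ge cs$. Thus $2\nu=1$. ∎

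**Remark 5.3.** When $\mathcal N=\mathbb N$, the index can be read from the data. Put $T=I-\nabla f$. Applying (2.1) with $n=\lfloor\sqrt k\rfloor$ to $2f(T^kx_0)=\int(1-s^2)^{2k}s^2d\mu$ gives

$$f(T^kx_0)/f(T^{2k}x_0)\to2^{\nu+1}.$$

**Remark 5.4.** The parameter $k/(k+1)$ observed in [5] is asymptotically optimal for the Gaussian itself. Truncating the kernel to $9\times9$ pixels creates zeros in its symbol, and in the setting of Theorem 5.2(ii) this moves the optimum to $k/(k+2)$. Our statements concern $n\to\infty$ and operators with continuous spectrum. They do not determine the ranking after 500 iterations on a fixed grid, where the spectrum is finite and conjugate gradients eventually terminate. Regularizers larger than those allowed in Theorem 4.2 are also not covered.
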